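# Decidability of the Finitely Axiomatizable Linear-time Temporal Logics with Since and Until

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every finitely axiomatizable normal extension of the classical propositional logic of since and until over linear orders is shown to be decidable, by a single algorithm that takes the axioms as part of its input. The axioms may contain propositional constants, and neither discreteness of time nor Kripke completeness is assumed. The proof rests on a finitary refutation calculus, for which soundness and completeness theorems are established. It also follows that no new theorems in since and until are gained when the variables of the axioms range over all sets that are first-order definable without parameters.

## 1 Introduction

Proof systems for linear-time temporal logic (LTL) have been developed in many forms [1, 2, 8, 9, 10, 11]. Kawai's sequent calculus [11] and the unified framework of Kamide and Negri [9, 10] describe time by rules with infinitely many premises. They are tied to the natural numbers and leave out until. The systems of Baratella and Masini [1] and Bolotov et al. [2] use an induction scheme instead. This second method is more flexible: one can start from the logic Lin of since and until over all linear orders and add any finite set of schemes. The target of this study is the whole family of logics obtained in this way.

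Individual members of the family are well understood. Lin was axiomatized by Burgess [3] and Xu [24]. Finite sets of schemes were given for the natural numbers and the well-orders by Venema [21], and for the reals by Reynolds [16]. Decision procedures for various classes of flows of time were obtained by Burgess and Gurevich [4] and by Rabinovich [15].

A general theorem is known for the weaker language with only G (always in the future) and H (always in the past). Wolter [23] proved that all finitely axiomatizable linear tense logics are decidable, and Litak and Wolter [13] proved that the consistent ones are coNP-complete. Without linearity the situation is different. There are undecidable finitely axiomatizable extensions of S4 [5], and most properties of transitive tense logics are undecidable [6]. To our knowledge, it has remained open whether Wolter's theorem holds with since and until.

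Decision procedures for flows of time do not answer this question. Write X for the next-time operator and F for eventually, and add the schemes $\mathrm X\top$ and $\mathrm F(p\leftrightarrow\mathrm Xp)$ to Lin. No linear order validates both, since $p$ can be made to alternate. The logic is nevertheless consistent, since on $\omega$ with all atoms false every formula defines a finite or cofinite set. This kind of incompleteness was discovered by Thomason [20]. Thus, we have to decide which labellings of a model can be *defined*, by formulas of unbounded size.

In this study, we prove that it is decidable, given formulas $\alpha$ and $\psi$, whether $\psi$ is derivable from the scheme $\alpha$ over Lin (Theorem 5.2). We also prove that first-order instances of the schemes give no new theorems in since and until (Theorem 5.3). This holds although since and until are not expressively complete over arbitrary linear orders [8].

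To obtain these results, we introduce a calculus RL. Its sequents $\tau\Rightarrow s$ assert that there are models of type $\tau$ whose definable labellings, up to any prescribed depth, have their values in a finite set $s$. The characteristic rule is

$$\frac{\{\tau_a\Rightarrow s_a\}_{a\in A}}{\sigma^\infty(v)\Rightarrow \mathrm{Loc}(v)}\ (\mathrm{lim}).$$

It expresses that, after many iterations of a suitable substitution $\sigma$, a formula can distinguish the positions of $v$ only by their immediate surroundings.

The other rules are based on the operations of Läuchli and Leonard [12] and on the composition method [18]. The rule for discrete orders is analogous to stabilization in limitedness problems [19]. Definable condensations were used for particular schemes by Doets [7], Venema [21], and Reynolds [16]. Decomposition into intervals that omit a letter is familiar from Wilke [22], and our values resemble the data recorded by automata on linear orders (see [15]).

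## 2 Extensions and labellings

*Formulas* are built from propositional variables and propositional constants by the Boolean connectives, U, and S. A *model* is a nonempty linear order with a valuation. The formula $\mathrm U(\alpha,\beta)$ holds at $x$ if $\alpha$ holds at some $y>x$ and $\beta$ holds strictly between $x$ and $y$. S is its mirror image. We put $\mathrm F\alpha\equiv\mathrm U(\alpha,\top)$, $\mathrm X\alpha\equiv\mathrm U(\alpha,\bot)$, $\mathrm G\alpha\equiv\neg\mathrm F\neg\alpha$, and $\mathrm H\alpha\equiv\neg\mathrm S(\neg\alpha,\top)$. A formula is *true* in a model if it holds at every point.

An *instance* of a formula replaces its variables, but not its constants, by formulas. A *first-order instance* replaces them by first-order formulas with one free variable, in the language of $<$ and the atoms.

**Definition 2.1 (Lin ⊕ 𝒜).** Lin is the set of formulas true in all models. For a set $\mathcal A$ of formulas, $\mathrm{Lin}\oplus\mathcal A$ is the least set containing $\mathrm{Lin}\cup\mathcal A$ and closed under modus ponens, the rules $\alpha/\mathrm G\alpha$ and $\alpha/\mathrm H\alpha$, and taking instances.

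**Proposition 2.2.** *We have $\psi\in\mathrm{Lin}\oplus\mathcal A$ iff $\psi$ is true in every model in which all instances of members of $\mathcal A$ are true.*

**Proof.** The formulas all of whose instances are true in a given model include Lin and are closed under the rules. Conversely, by first-order compactness, the truth of $\psi$ follows from that of a finite conjunction $\chi$ of instances. Then $(\mathrm H\chi\land\chi\land\mathrm G\chi)\to\psi$ is in Lin. ∎

A *word* is a linear order of any cardinality whose positions carry letters from a finite set. Words are nonempty, except that the parts $u_{<x}$ and $u_{>x}$ of a word $u$ may be empty. An *interval* is a convex set. A word is *endless* if it has no first and no last position. It is *discrete* if every non-last position has an immediate successor and every non-first position has an immediate predecessor. A *shuffle* $\mathrm{sh}(a_1,\dots,a_n)$ is an endless word over these letters in which each of them occurs between any two positions. If $\sigma$ assigns words to letters, then $\sigma(u)$ is the ordered sum obtained by replacing each letter of $u$ by its image.

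We write $\equiv_k$ for first-order equivalence up to quantifier depth $k$. We use the following standard facts [12, 17, 18].

- **(E1)** There are finitely many $\equiv_k$-classes, each defined by a sentence. Satisfiability of first-order sentences in words is decidable.
- **(E2)** The $\equiv_k$-class of an ordered sum is unchanged when summands are replaced by equivalent ones. The class of $\sigma(u)$ is computable from those of $u$ and the $\sigma(a)$.
- **(E3)** We have $u\equiv_{k+1}u'$ iff every factorization $u=u_1au_2$ is matched by a factorization $u'=u_1'au_2'$ with $u_i\equiv_k u_i'$, and conversely.
- **(E4)** Discrete orders with at least $2^k$ points are $\equiv_k$-equivalent if they agree on the existence of a first point and of a last point. Shuffles of the same letters are elementarily equivalent.

Next, fix a finite set $\Lambda$ of *labels*. The *content* of a word is the set of its letters.

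**Definition 2.3 (Values).** For a word $u$ over $\Lambda$, let $\mathrm{In}(u)$ and $\mathrm{Fin}(u)$ be the sets of contents of its nonempty initial and final segments, respectively. The *value* of $u$ is

$$\bigl(\mathrm{In}(u),\ \mathrm{Fin}(u),\ \{(\mathrm{Fin}(u_{\le x}),\mathrm{In}(u_{\ge x})) : x\in u\}\bigr).$$

The finite set of all values is denoted by $N$. A word, and also its value, is *homogeneous* if all its nonempty initial and final segments have the same content.

The set $N$ is computable by (E1).

**Proposition 2.4.**

1. *The value of an ordered sum depends only on the word $f$ formed by the values of the summands. We call it the product $\prod f$. For each $\nu\in N$, the condition $\prod f=\nu$ is expressed by a computable first-order sentence.*
2. *If $\nu$ is homogeneous, every word over $\{\nu\}$ has product $\nu$.*
3. *The product of a discrete word over $\{\nu\}$ with at least three positions depends only on which endpoints exist.*
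4. *Let letters $c,d$ be assigned homogeneous values. Consider words over $\{c,d\}$ with at least four positions in which every interval with two or more positions contains both letters. Their products depend only on their first and last letters, or the absence of these.*

**Proof.** Since $\Lambda$ is finite,

$$\mathrm{In}\Bigl(\sum_i u_i\Bigr)=\bigcup_i\Bigl\{C\cup\mathrm{content}\Bigl(\sum_{j<i}u_j\Bigr): C\in\mathrm{In}(u_i)\Bigr\}.\tag{$*$}$$

This equation, applied also to $u_{\ge x}$, and its mirror image give 1.

The chain $\mathrm{In}(u_{\ge x})$ stops growing once all labels have been seen. In 2, this happens inside the summand of $x$. In 3, it happens by the end of the next summand, if there is one. In 4, the summand of $x$ contributes its whole content. The only further member is the union of the two contents, which is added iff the summand is not last. The other components are computed in the same way. ∎

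**Definition 2.5 (Labellings).** An *alphabet* is a finite set of letters $a$, each with a nonempty set $V(a)\subseteq N$ and a *width* 1, 2, or 3. If the width is 1, all members of $V(a)$ must be homogeneous. Letters of width 3 are *thick*, and the others are *thin*. The *code* $\hat w$ of a word $w$ replaces each letter $a$ of width $\kappa$ by $(a,1)\cdots(a,\kappa)$.

*Path formulas* are evaluated in $\hat w$. They are built from the letters of $\hat w$ by Boolean connectives, the operator $\langle\alpha\rangle\beta$, and its mirror image. Here $\langle\alpha\rangle\beta$ holds at $x$ if $\beta$ holds at some $y\ge x$ and $\alpha$ holds throughout $[x,y]$. Unless qualified, *definable* means definable by a path formula. A set of positions of $w$ is identified with its code.

A *labelling* $f$ of $w$ chooses a member of $V(a)$ at each position with letter $a$. It is *definable* if its fibres are. It has *depth $k$* if $f(x)$ depends only on the letter at $x$ and the $\equiv_k$-classes of $w_{<x}$ and $w_{>x}$. We write $\rho(w)$ for the set of products of definable labellings, and $\rho_k(w)$ for the set of products of labellings of depth $k$.

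**Lemma 2.6.** *From formulas $\alpha$ and $\psi$ one can compute $\Lambda$, an alphabet $A$ of thick letters, and a set $\mathrm{Safe}\subseteq N$ with the following properties.*

1. *If $\psi\notin\mathrm{Lin}\oplus\{\alpha\}$, then $\rho(w)\subseteq\mathrm{Safe}$ for some word $w$ over $A$.*
2. *If for every $k$ some word $w_k$ over $A$ has $\rho_k(w_k)\subseteq\mathrm{Safe}$, then there is a model in which all first-order instances of $\alpha$ are true and $\psi$ is not.*

**Proof.** Rename the variables of $\alpha$ apart from those of $\psi$. Let $\Sigma$ be the set of subformulas of $\alpha$ and $\psi$. Let At consist of the variables of $\psi$ and the constants of both formulas. Put $\Lambda=\mathcal P(\Sigma)\times\{1,2,3\}$ and $A=\mathcal P(\mathrm{At})$. Let $V(a)$ consist of the values of the words $(h,1)(h,2)(h,3)$ with $h\cap\mathrm{At}=a$.

A labelling then chooses a set $h_x$ at each position $x$. Call it *correct* if these sets obey the truth clauses for all members of $\Sigma$. The clause for until requires the following: $\mathrm U(\gamma,\delta)\in h_x$ iff some interval starting at the third label of $x$ has a content $C$ such that $\gamma\in h$ for some $(h,1)\in C$ and $\delta\in h$ for all $(h,2)\in C$. The clause for since is symmetric. Hence correctness depends only on the product.

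Let Safe consist of the products of incorrect labellings and of labellings with $\alpha$ in every $h_x$ and $\psi$ missing from some $h_x$. The latter condition also depends only on the product.

For 1, take a countermodel from Proposition 2.2 and regard it as a word $w$ over $A$. By induction, each path formula $\beta$ is expressed at the three code positions of $x$ by temporal formulas $\beta_1,\beta_2,\beta_3$ at $x$. Indeed, a witness for $\langle\gamma\rangle\beta$ at the $i$-th code position either belongs to $x$, or exists by virtue of

$$\bigwedge_{j\ge i}\gamma_j\ \land\ \mathrm U\Bigl(\bigvee_j\bigl(\beta_j\land\bigwedge_{l\le j}\gamma_l\bigr),\ \gamma_1\land\gamma_2\land\gamma_3\Bigr).$$

Thus a correct definable labelling evaluates an instance of $\alpha$, and its product is in Safe.

For 2, let all atoms outside At be false in $w_k$. Each first-order instance of $\alpha$ determines a correct labelling, which has depth $k$ once $k$ is large enough for that instance. Thus, for large $k$, the instance is true in $w_k$ and $\psi$ is not. Compactness gives the required model. ∎

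## 3 Refutation calculus and soundness

The rule (lim) needs some notions that describe a word locally.

**Definition 3.1.** A word is *admissible* if every interval with at least two positions contains a thick letter. It is *trim* if it is admissible and does not begin or end with a thin letter.

A *factor* is the sequence of letters at finitely many consecutive positions $x_1<\dots<x_n$, where $n\ge1$. It may be preceded by the symbol $\infty$ if $x_1$ is not first and has no immediate predecessor. It may be followed by $\infty$ under the mirror condition on $x_n$. A *pattern* is a factor of length 2 or 3, where $\infty$ counts as a symbol.

The *left end* of a word with at least two positions is $\infty$ if there is no first position. Otherwise it is the factor $ab$ or $a\infty$ starting at the first position. The *right end* is defined symmetrically, and the *outline* is the pair of ends. A word with at most one position is its own outline.

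The *context* of a position $x$ in $v$ consists of its letter and the outlines of $v_{<x}$ and $v_{>x}$. We write $\mathrm{Loc}(v)$ for the set of products of labellings of $v$ that depend only on contexts.

A word $u$ *covers* $w$ if $u$ is admissible, has the same outline as $w$, and has every pattern of $w$.

A *type* is an $\equiv_3$-class. Admissibility, letters, patterns, and outlines depend only on types, so we apply these notions to types as well.

**Proposition 3.2.**

1. *If $\sum_i w_i$ is admissible and each $u_i$ covers $w_i$, then $\sum_i u_i$ covers $\sum_i w_i$.*
2. *If every $\sigma(a)$ is admissible, and is trim for thick $a$, then $\sigma$ preserves admissible words and trim words.*

**Proof.** For 1, the index order and the outlines of the summands determine three things: the outline of the sum, the patterns that do not lie inside one summand, and whether an interval of thin letters meets two summands.

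For 2, every nonempty initial or final segment of a trim word contains a thick letter. So an interval of thin letters in $\sigma(u)$ that meets two summands meets only images of thin letters. This is impossible if $u$ is admissible. The assertion about ends is immediate. ∎

**Definition 3.3 (RL).** A *sequent* is an expression $\tau\Rightarrow_A s$, where $A$ is an alphabet, $\tau$ is a type over $A$, and $s\subseteq N$. A word written on the left stands for its type. The initial sequents are:

$$a_1\cdots a_n\Rightarrow_A V(a_1)\cdots V(a_n)\quad(\mathrm{fin})$$

$$a^\lambda\Rightarrow_A V(a)^*\,\{\nu^\lambda:\nu\in V(a)\}\,V(a)^*\quad(\mathrm{disc})$$

$$\mathrm{sh}(a_1,\dots,a_n)\Rightarrow_A\{\mathrm{sh}(\nu_1,\dots,\nu_n):\nu_i\in V(a_i)\}\quad(\mathrm{shuf})$$

Words over $N$ stand here for their products, and $V(a)^*$ is the set of finite, possibly empty, products. In (disc), $\lambda$ is one of $\omega+\omega^*$, $\omega$, $\omega^*$, and $\mathbb Z$. The factor $V(a)^*$ is omitted on each side where $\lambda$ has no endpoint.

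The inference rules are:

$$\frac{\tau\Rightarrow_B s\qquad\{\tau_b\Rightarrow_A s_b\}_{b\in B}}{\sigma(\tau)\Rightarrow_A s}\ (\mathrm{sub})
\qquad\qquad
\frac{\{\tau_b\Rightarrow_A s_b\}_{b\in A}}{\sigma^\infty(v)\Rightarrow_A\mathrm{Loc}(v)}\ (\mathrm{lim})$$

In both rules, $s_b\subseteq V(b)$, and $\sigma$ replaces $b$ by a word of type $\tau_b$. In (lim), we require the following.

- The word $v$ over $A$ and all $\tau_b$ are admissible.
- For thick $b$, the type $\tau_b$ is trim, has at least two positions, and has all letters of $A$ and all patterns of $v$.
- The type $\sigma^\infty(v)$ is the type of $\sigma^n(v)$ for infinitely many $n$.

A sequent $\tau\Rightarrow_A s$ is *valid* if for every $k$ some word $u$ of type $\tau$ has $\rho_k(u)\subseteq s$.

**Remark 3.4.** Derivations in RL are finite. An instance of (lim) depends on $v$ only through its type and $\mathrm{Loc}(v)$. Both are described by first-order sentences, by Proposition 2.4(1). The types of the words $\sigma^n(v)$ arise by iterating a computable map on a finite set. Hence the derivable sequents are recursively enumerable, uniformly in $\Lambda$. By (fin) and (sub), a derivable sequent remains derivable over a larger alphabet.

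**Remark 3.5.** The witness $u$ is allowed to depend on $k$. For example, the scheme $\mathrm{GF}p\to\mathrm F\neg\mathrm S(\top,\neg p)$ is valid on $\omega_1$, where it says that cofinal sets have limit points. With all atoms false, any finitely many of its instances are true in $\omega^n$ for large $n$, but each $\omega^n$ refutes some instance. The rule (lim) produces sequences of this kind.

**Lemma 3.6.** *Let $\sigma$ and $v$ satisfy the first two conditions on (lim). For each $k$ and all sufficiently large $n$, any intervals $u,u'$ of $v$ with the same outline satisfy $\sigma^n(u)\equiv_k\sigma^n(u')$.*

**Proof.** We may assume that there is a thick letter. For thick $a$, the word $\sigma(a)$ has at least two thick positions, and $\sigma^{n+1}(a)$ contains every $\sigma^n(b)$. By (E2), we may replace $\sigma$ by a power. We can therefore assume that all the words $\sigma^n(a)$, with $a$ thick and $n\ge1$, have more than five positions and the same set $\Pi$ of patterns. Let $\mathcal W$ be the class of admissible words, including the empty word, whose patterns lie in $\Pi$. It contains $v$ and is closed under intervals.

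*Claim.* If $u\in\mathcal W$ and $a$ is thick, then every factor of $\sigma(u)$ of length at most 5 is a factor of $\sigma^2(a)$.

List the letters of $u$ whose images meet the factor. If an $\infty$ in the factor lies beyond these images, include the next symbol of $u$ on that side, which is a letter or $\infty$. This gives a factor of $u$ that determines the given one. The images of its inner symbols lie wholly within the given factor, so those symbols are thin. By admissibility, there is at most one of them. Thus the factor of $u$ is a letter or a pattern, and it occurs in $\sigma(a)$. This proves the claim. With Proposition 3.2(2), it gives $\sigma(\mathcal W)\subseteq\mathcal W$.

Let $u,u'\in\mathcal W$ have the same outline and at least two positions. Then $\sigma^2(u)$ and $\sigma^2(u')$ have the same outline. We show that they realize the same contexts.

- Suppose that a position of $\sigma^2(u)$ has at least two positions on each side. Its context is determined by the common outline and a factor of length at most 5. This factor occurs in $\sigma^2(u')$ by the claim, since $u'$ has a thick letter.
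- The contexts of the first two positions are determined by the right end and the first four consecutive positions, as far as they exist. These are determined by the outline of $u$, since one of any two consecutive letters is thick. The last two positions are symmetric.

We now prove by induction on $k$ that $\sigma^{2k}(u)\equiv_k\sigma^{2k}(u')$ for all $u,u'\in\mathcal W$ with the same outline. A position of $\sigma^{2k+2}(u)$ lies in the image of $b$ for some factorization $\sigma^2(u)=u_1bu_2$. Choose $\sigma^2(u')=u_1'bu_2'$ with the same context, and take the same position in the image of $b$. The induction hypothesis applies to $u_i$ and $u_i'$, so (E2) and (E3) complete the step. Further applications of $\sigma$ preserve $\equiv_k$. ∎

**Theorem 3.7 (Soundness of RL).** *Every derivable sequent is valid.*

**Proof.** The case (fin) is immediate. By (E4), a labelling of $a^\lambda$ of depth $k$ is constant except within a finite distance of the endpoints. On a shuffle, it depends only on letters. This gives (disc) and (shuf).

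For the two rules, fix $k$ and choose $\sigma(b)$ of type $\tau_b$ with $\rho_k(\sigma(b))\subseteq V(b)$. Let $g$ be a labelling of $\sigma(u)$ of depth $k$. By (E2), its restriction to the image of a position $x$ has depth $k$. This restriction depends only on the letter at $x$ and the classes of $\sigma(u_{<x})$ and $\sigma(u_{>x})$. Hence $\rho_k(\sigma(u))\subseteq\rho_k(u)$, which proves (sub).

In (lim), iteration gives $\rho_k(\sigma^n(b))\subseteq V(b)$. Choose $n$ large enough for Lemma 3.6 and such that $\sigma^n(v)$ has the required type. A labelling of $\sigma^n(v)$ of depth $k$ induces a labelling of $v$ with the same product. By the lemma, the induced labelling depends only on contexts. ∎

## 4 Definability and condensation

For completeness, we replace intervals of a word by single letters. Since and until cannot always detect that two intervals are adjacent across a gap. The width of a letter records how much remains visible.

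**Definition 4.1.** A family of disjoint intervals of $\hat w$ is *definable* if it is a finite union of families of the following two kinds:

- the maximal intervals of a definable set;
- a family whose union is partitioned into definable sets $Z_1,Z_2,Z_3$ that cut each member, in this order, into three nonempty intervals.

**Proposition 4.2.**

1. *Consider a definable family and a path formula whose atoms stand for definable sets. The positions that satisfy the formula within their own member form a definable set.*
2. *The truth of path formulas is unchanged when each position of a code is replaced by a nonempty interval carrying the same letter.*
3. *Let $w'$ arise from $w$ by replacing each occurrence of certain letters $a$ of width 1 by $\mathbb Q$ copies of a thick letter $a'$ with $V(a')=V(a)$. Then $\rho(w')\subseteq\rho(w)$.*

**Proof.** All three parts use induction on path formulas.

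For 1 and a family of the first kind, restrict paths to the given set. For the second kind, a path inside $Z_1\cup Z_2$ or inside $Z_2\cup Z_3$ stays in one member. Every path within a member is composed of at most two such paths. Part 2 is immediate.

For 3, we associate with $\beta$ formulas $\beta_1,\beta_2,\beta_3$ on $\hat w$. At a replaced position, $\beta_i$ gives the truth of $\beta$ at the $i$-th code position of every copy. Elsewhere, all three give the truth of $\beta$. A path that enters a copy of $\mathbb Q$, or leaves a letter within it, traverses whole letters of that copy. Thus $\langle\gamma\rangle\beta$ is expressed by

$$\langle\gamma_1\land\gamma_2\land\gamma_3\rangle(\beta_1\lor\beta_2\lor\beta_3),$$

together with a Boolean disjunct for witnesses in the current letter. A definable labelling of $w'$ is therefore constant on each copy of $\mathbb Q$ and induces a definable labelling of $w$. The products agree by Proposition 2.4(2). ∎

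A word is *separated* if no interval with at least two positions consists of occurrences of a single thin letter. Admissible words are separated.

**Lemma 4.3.** *The following hold in separated words, by formulas that do not depend on the word.*

1. *The codes of the single positions form a definable family.*
2. *For each $i$, the $i$-th position from either end is definable, if it exists.*
3. *Let $R$ be a definable set in which every interval over two letters of width 1 is finite. For definable $Q\subseteq R$, the positions in $R$ with an immediate successor in $Q$ form a definable set. The same holds for predecessors.*
4. *For a definable labelling $f$ and $\nu\in N$, the condition $\prod f=\nu$ is expressed by a path formula.*

**Proof.** Thin positions are maximal intervals of their letter, and thick positions form a family of the second kind. This gives 1.

In the code, any two occurrences of a letter have another letter between them. So the first code position is the only one with no other letter before it. Removing it and repeating gives 2.

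For 3 and 4, fix letters $a,b$ and definable sets $P,Q$, where $Q$ consists of $b$-positions. At an $a$-position $x$, consider the following definable *test*. Starting at the last code position of $x$, one must reach the first code position of some $y\in Q$. The path may use only codes of members of $P$, last code positions of $a$-positions, and first code positions of members of $Q$. If a position strictly between $x$ and $y$ is not in $P$, its whole code consists of positions of the last two kinds. Its letter is then $a$ or $b$ and has width 1, or else $a=b$ has width 2.

For 3, take $P=\emptyset$ and restrict paths to $R$. We may assume that $a\ne b$ or that $a$ is thick. If at most one of $a,b$ has width 1, separation shows that nothing lies between $x$ and $y$. If both have width 1, then $[x,y]$ is finite and alternates, so the successor of $x$ is in $Q$. Thus the test succeeds exactly when $x$ has an immediate successor in $Q$.

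For 4, take $E\subseteq\Lambda$ and $\ell\in\Lambda$. Let $P$ consist of the positions whose value has content included in $E$. Let $Q$ consist of those whose value has a member $C$ of In with $\ell\in C\subseteq E$. Consider these questions and their mirror images:

- Does some $y\in Q$ have all earlier positions in $P$?
- At $x$, is there $y>x$ in $Q$ with $(x,y)\subseteq P$?

By $(*)$, the product is determined by the answers to the first questions and by the combinations of $f(x)$ with answers to the second that occur, as $E$ and $\ell$ vary.

A position of width 1 has a homogeneous value. So it belongs to $P$ if it belongs to $Q$. The first question therefore asks for a member of $Q$ preceded only by codes of members of $P$ and first code positions of members of $Q$, which is definable. By homogeneity again, the second question matters at a position $x$ of width 1 only if $x\in P\setminus Q$.

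To answer the second question, split $Q$ by letters and use the test. If $a$ has width 1, exclude $a$-positions outside $P$ from the path. The test is then exact unless $a=b$ has width 2. In that case, separation puts a position $z\in P$ with a different letter between $x$ and any witness $y$. We apply the test twice, from $x$ to $z$ and from $z$ to $y$. ∎

In an admissible word $w$, part 3 applies with $R$ the whole word. Hence patterns, outlines, and contexts are definable, and $\mathrm{Loc}(w)\subseteq\rho(w)$.

**Definition 4.4.** An admissible word $w$ is *good* if some sequent $\tau\Rightarrow s$ over the letters of $w$ is derivable, where $\tau$ covers $w$ and $s\subseteq\rho(w)$. Otherwise it is *bad*. A bad word is *minimal* if every admissible word over its letters whose patterns form a proper subset of its own is good.

A *good partition* of $w$ is a partition into a definable family of intervals, called *blocks*, with the following data.

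- Each block $B$ is definably assigned a derivable sequent $\tau_B\Rightarrow s_B$ over the letters of $w$, where $\tau_B$ covers $B$.
- For each $\nu\in N$, a definable labelling $f_\nu$ of $w$ has product $\nu$ on every block $B$ with $\nu\in s_B$.

Finite admissible words are good, by (fin) and Lemma 4.3(2).

**Lemma 4.5.** *In a good partition of an admissible word, the blocks can be definably divided into two classes.*

1. *For blocks of the first class, all members of $s_B$ are homogeneous, and $B$ is endless or a single position of width 1.*
2. *The code of each block of the second class is definably cut into two nonempty intervals.*

**Proof.** Colour each code position by its letter and the values of all the $f_\nu$. Suppose that some colour occurring in $B$ is not coinitial in $\hat B$. Then the positions of $\hat B$ at or after an occurrence of that colour give a cut. The case of a colour that is not cofinal is symmetric.

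Otherwise, if $B$ is endless, every $f_\nu$ has a homogeneous product on it. If $B$ has an endpoint, only one colour occurs, so $B$ is a single position of width 1 by admissibility. ∎

We will form *quotients* of good partitions. Each block $B$ is definably assigned a letter with value set $s_B$ and width $\kappa$. We require that $\hat B$ is definably cut into $\kappa$ intervals, and that all members of $s_B$ are homogeneous if $\kappa=1$. By Proposition 4.2(2), definable sets and families in the quotient $v$ give definable sets and families in $w$. Using the $f_\nu$, we obtain $\rho(v)\subseteq\rho(w)$.

The next lemma is the main construction.

**Lemma 4.6.** *Every minimal bad word $w$ has a good partition with a definable set of blocks, called rich, satisfying the following conditions.*

1. *Each rich block is trim and has all patterns of $w$.*
2. *Each rich block is either definably cut into three intervals, or is endless with all members of $s_B$ homogeneous.*
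3. *Between any two other blocks there is a rich block.*
4. *The first two and the last two blocks are definable, as far as they exist.*

**Proof.** *Step 1: blocks that omit a pattern.* Let $\pi_1,\dots,\pi_m$ be the patterns of $w$. Mark one position in each occurrence of $\pi_j$: the middle one if $\pi_j$ has length 3, and the first one otherwise. The marked positions form a definable set $Z_j$.

Start with single positions as blocks, all of colour 0. For $j=1,\dots,m$, merge each maximal interval of current blocks disjoint from $Z_j$ into one block of colour $j$. Finally, detach from each block any thin first or last position, and make it a block of colour 0.

The blocks of colour $j\ge1$ are the maximal intervals of that colour, and they omit $\pi_j$. The other blocks are single positions. So the partition is definable, and every block is trim or a single thin position.

Before the detachment, every interval of at least two blocks met every $Z_j$. Thus every interval of at least four blocks had all patterns. The detachment divides a block into at most three. Hence:

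> Every interval of at least 14 blocks has all patterns of $w$.

Consider the admissible words over the letters of $w$ whose patterns form a proper subset of $\{\pi_1,\dots,\pi_m\}$. They form an elementary class, and each is good by minimality. Its goodness is witnessed by a sequent and finitely many formulas defining labellings. By Lemma 4.3, the assertion that a given witness works is expressed by a path formula, and hence by a first-order sentence. By compactness, finitely many witnesses suffice for the class. Assign to each block the first that works. By Proposition 4.2(1), we obtain a good partition.

Let $v$ be its quotient, with letters recording the colour, the sequent, and the width. Blocks of colour 0 keep their width, and the others receive width 1 or 2 according to Lemma 4.5. The colours and the admissibility of $w$ ensure that $v$ is separated.

*Step 2: reserving intervals of $v$.* A *Lyndon word* is a finite word that is lexicographically smaller than all its proper rotations. Two occurrences of the same Lyndon word cannot overlap, and every finite word is a product of powers of distinct Lyndon words [14]. Hence there is $L\ge16$ such that every word of length $L$ over the letters of $v$ contains a power of a Lyndon word of total length at least 16.

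We reserve intervals in finitely many turns, always among the positions not yet reserved.

- **(a)** For each pair $c,d$ of letters of width 1, reserve the maximal intervals over $\{c,d\}$ with at least 16 positions.
- **(b)** For each Lyndon word $p$ of length at most $L$, reserve the $p$-runs with at least 16 positions. A *$p$-run* is a maximal interval that is a sum of occurrences of $p$ over a discrete order.

Now no $L$ consecutive positions are unreserved. Call a maximal sequence of consecutive unreserved positions a *chain*. In any unreserved interval, the chains are densely ordered.

- **(c)** For each set $D$ of words of length less than $L$, in order of increasing size, reserve the maximal intervals that consist of at least two chains, all spelling words in $D$.

By the order of the turns, an interval reserved in (c) is a shuffle of the words in $D$, possibly with a first or last chain added. After (c), every unreserved interval lies in one chain.

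All these intervals form a definable family. In (a), they are maximal intervals of a definable set, selected by size using Lemma 4.3(2). After (a), Lemma 4.3(3) applies to the unreserved positions, so occurrences of finite words and chains are definable. Turn (c) is then treated like (a), since having two chains is equivalent to having at least $L$ positions.

For (b), call an occurrence of $p$ *inner* if it has adjacent occurrences on both sides. A run with at least three occurrences is a maximal interval of inner occurrences, together with the adjacent occurrence on either side, if any. Thus the endpoints of runs and the existence of these endpoints are definable. Endless runs are the maximal intervals of their union. A reserved run with an endpoint is cut into that endpoint, its neighbour, and the remainder.

*Step 3: shrinking.* Put $K=L(|N|+10)$. In each reserved interval with more than $2K$ positions, consider the positions at finite distance from its first position, if it has one. If there are fewer than $K$ of them, release them all. Do the same at the other end. Then, in every reserved interval, release the first and last positions if they stand for single thin positions of $w$.

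The resulting intervals are the rich blocks. The other blocks are the maximal intervals of the complement, and each has at most $3K$ positions of $v$.

A rich block has at least 14 positions of $v$. It is trim, since two thin positions of $w$ are never adjacent. If it has an endpoint in $v$, it has three consecutive positions at that end, and so is definably cut into three. The remaining rich blocks from each turn are the maximal intervals of their union. Thus the new partition is definable, and conditions 1 and 3 hold.

*Step 4: sequents for the new blocks.* If a block has at most $3K$ positions of $v$, combine the sequents of Step 1 by (fin) and (sub). The resulting type covers the block by Proposition 3.2(1). Each position is definable within the block, so all required products are realized.

A rich block from (c) is a shuffle of chains. Use (fin), (shuf), and (sub). The type covers the block by (E4) and Proposition 3.2(1). Each value in the conclusion is homogeneous, and is realized by labelling all chains that spell the same word alike.

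A longer block from (a) or (b) has a period $p$, where $p=cd$ in case (a). Use (fin) and (sub) to handle an incomplete period at either end. The rest has at least $|N|+8$ consecutive periods at each end where it has an endpoint. Let $s$ be the product of the value sets along $p$. Apply (disc) and (sub) to obtain a sequent for $p^\lambda$, where $\lambda$ has the same endpoints as the block.

A value in its conclusion has the form $\mu\nu^\lambda\mu'$, where $\nu\in s$ and $\mu,\mu'$ are products of at most $|N|$ members of $s$. Label the first periods according to $\mu$, the last according to $\mu'$, and all remaining positions according to one factorization of $\nu$ along $p$. This labelling is definable. It has the required product by Proposition 2.4(3) in case (b), and by Proposition 2.4(4) in case (a). If $\lambda=\mathbb Z$, the product is homogeneous.

In case (b), the type covers the block by (E4) and Proposition 3.2(1). In case (a), each of $c,d$ stands for an endless word or a single thin position, by Lemma 4.5. At least one is endless, by admissibility. So the only patterns outside the summands are $\infty e$, $e\infty$, and $\infty e\infty$ for a possible single position $e$. The outline depends only on the first and last summands. Replacing the arrangement of $c$ and $d$ by the periodic one therefore preserves admissibility, patterns, and outline.

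The partition is thus good and satisfies 2. For 4, form a quotient that gives width 3 to the blocks cut into three, and whose letters record richness and the turn of reservation. It is separated, so Lemma 4.3(2) applies. ∎

**Lemma 4.7 (Condensation).** *There is a finite alphabet $\mathbb A$, depending only on $\Lambda$, with the following property. For every minimal bad word $w$, there are a bad word $w'$ over $\mathbb A$ and derivable sequents $\tau_b\Rightarrow V(b)$ over the letters of $w$, one for each letter $b$ of $w'$. All $\tau_b$ are admissible. For thick $b$, the type $\tau_b$ is trim and has all patterns of $w$.*

**Proof.** Take the partition of Lemma 4.6. It has at least two blocks, since $w$ is bad. Give width 3 to the rich blocks that are cut into three, and width 1 to the other rich blocks. Give the remaining blocks width 1 or 2 according to Lemma 4.5. In the quotient, replace each rich block of width 1 by $\mathbb Q$ copies of a thick letter with the same value set.

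In the resulting word $w'$, let each letter record only its value set, its width, and a tag that singles out each of the first two and last two blocks. These letters lie in a fixed finite alphabet $\mathbb A$. The word $w'$ is admissible by Lemma 4.6(3), and $\rho(w')\subseteq\rho(w)$ by Proposition 4.2(3). For each letter $b$, choose one block that gave rise to it, and take its sequent. Let $\sigma$ be the corresponding substitution.

Suppose that $w'$ is good, as witnessed by $\tau\Rightarrow s$. By (sub), the sequent $\sigma(\tau)\Rightarrow s$ is derivable, and $s\subseteq\rho(w)$. The type $\sigma(\tau)$ is admissible by Proposition 3.2(2). It has all patterns of $w$, because $\tau$ has a thick letter. It has the outline of $w$, because $\tau$ has the outline of $w'$ and the tags identify the blocks involved. Thus $w$ is good, a contradiction. ∎

## 5 Completeness and decidability

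Condensation need not reduce the number of patterns. However, its results lie over a fixed alphabet, so repeated condensation must produce a cycle. The rule (lim) closes this cycle.

**Theorem 5.1 (Completeness of RL).** *Every admissible word is good. In particular, for every admissible word $w$ over $A$, there is a derivable sequent $\tau\Rightarrow_A s$ with $s\subseteq\rho(w)$.*

**Proof.** Suppose that there is a bad word. Choose a bad word $w_0$ over the same alphabet with as few patterns as possible, so that $w_0$ is minimal. Given $w_i$, apply Lemma 4.7, and choose in the same way a minimal bad word $w_{i+1}$ over the letters of $w_i'$.

Since $\mathbb A$ is finite, there are $1\le i<j$ such that $w_i$ and $w_j$ have the same patterns. They then have the same set $A$ of letters. Compose the substitutions given by Lemma 4.7 between these stages, using (sub). We obtain derivable sequents $\tau_b\Rightarrow_A V(b)$ for all $b\in A$. By Proposition 3.2(2), all $\tau_b$ are admissible, and those for thick $b$ are trim. The latter have all patterns of $w_i$, and hence of $w_j$. Let $\sigma$ be this composite substitution.

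The word $w_j$ is infinite. Write $w_j=pvq$. Here $p$ consists of the first two positions, as far as they exist, together with the third if it exists and is thin. The word $q$ is defined symmetrically. Then $v$ is trim, and its patterns are among those of $w_j$. So (lim) gives

$$\sigma^\infty(v)\Rightarrow_A\mathrm{Loc}(v).$$

By (fin) and (sub), we obtain

$$p\,\sigma^\infty(v)\,q\ \Rightarrow_A\ V(p)\,\mathrm{Loc}(v)\,V(q),$$

where $V(p)$ and $V(q)$ are the products of the value sets along $p$ and $q$, omitted if these words are empty.

The type $\sigma^\infty(v)$ is trim and has all patterns of $w_j$. It has no first position if $v$ has none, and likewise for the last position. Hence the displayed type covers $w_j$. The set on the right is included in $\rho(w_j)$, by Lemma 4.3 and Proposition 4.2(1). Thus $w_j$ is good, a contradiction. ∎

**Theorem 5.2 (Decidability of the finitely axiomatizable extensions of Lin).** *There is an algorithm that, given a finite set $\mathcal A$ of formulas and a formula $\psi$, decides whether $\psi\in\mathrm{Lin}\oplus\mathcal A$.*

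**Proof.** Let $\alpha$ be the conjunction of $\mathcal A$, and compute $\Lambda$, $A$, and Safe as in Lemma 2.6. We show that the following are equivalent.

1. $\psi\notin\mathrm{Lin}\oplus\mathcal A$.
2. RL derives some sequent $\tau\Rightarrow_A s$ with $s\subseteq\mathrm{Safe}$.
3. There is a model in which all first-order instances of $\alpha$ are true and $\psi$ is not.

Assume 1. Lemma 2.6(1) gives a word $w$ with $\rho(w)\subseteq\mathrm{Safe}$. All its letters are thick, so Theorem 5.1 gives 2. Condition 2 implies 3 by Theorem 3.7 and Lemma 2.6(2). Condition 3 implies 1 by Proposition 2.2.

By (E1), Lin is decidable, so $\mathrm{Lin}\oplus\mathcal A$ is recursively enumerable. Its complement is recursively enumerable by 2 and Remark 3.4. Both enumerations are uniform in $\mathcal A$. Running them in parallel gives the algorithm. ∎

It follows that consistency, inclusion, and equality are decidable for finitely axiomatized extensions of Lin. The theorem covers, in particular, all finitely axiomatizable extensions of the since–until logics of the natural numbers, the well-orders, and the reals.

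**Theorem 5.3 (Conservativity of first-order instances).** *Let $\mathcal A$ be any set of formulas. A formula $\psi$ belongs to $\mathrm{Lin}\oplus\mathcal A$ iff it is true in every model in which all first-order instances of members of $\mathcal A$ are true.*

**Proof.** One direction follows from Proposition 2.2. For the other, suppose that $\psi\notin\mathrm{Lin}\oplus\mathcal A$. Apply the implication from 1 to 3 in the preceding proof to each finite subset of $\mathcal A$, and use compactness. ∎

## 6 Concluding remarks

We have shown that adding finitely many schemes to the linear-time logic of since and until always yields a decidable logic. The nontheorems of these logics, including those with no Kripke frame, are certified by finite derivations in RL. Soundness of RL holds for first-order labellings, whereas completeness needs only labellings definable by since and until. This difference yields the conservativity theorem.

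The proof uses both temporal directions, so it does not apply to logics in which only future formulas may be substituted. It also does not treat extensions by the infinitary rules of [9], or schemes that themselves contain connectives beyond since and until. The exact complexity of the problem in Theorem 5.2 is left for future work. Another question is whether the finite refutations can be matched by a uniform cut-free Gentzen-style calculus for the theorems.
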